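# A Measure-Zero Criterion for the Controllability of Theta Neuron Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stimulus applied to a neural population acts at once on many cells with different intrinsic dynamics. Li, Dasanayake, and Ruths showed that one input controls the phases of finitely many uncoupled Theta neurons with distinct positive baseline currents. In this article, we settle the controllability question for an arbitrary compact set $K\subset\mathbb R$ of currents, with one phase modulo $2\pi$ for each current. With inputs in an interval $[u_-,u_+]$ of positive length and free final time, every continuous phase profile can be steered uniformly close to every other one if and only if $K$ has Lebesgue measure zero and $\min K+u_+>0$. Without an amplitude constraint, measure zero alone is necessary and sufficient, in any prescribed time. In both cases, any finite subensemble can also be made to reach its target exactly. For unconstrained inputs and a synchronized initial state, we further compute the minimum error for an explicit family of targets, and we characterize the profiles reachable in mean under any distribution of currents.

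## I. Introduction

The timing of spikes across a population of neurons carries information and, when it goes wrong, can produce disease. An electrode cannot address the cells separately, so a desired firing pattern has to be formed by a single waveform that exploits the differences between them. Because the populations involved are very large, it is natural to model them as infinite ensembles and to ask how much heterogeneity one input can manage.

Phase models give a tractable setting for this question. For the Theta model of Ermentrout and Kopell [1], Li, Dasanayake, and Ruths [2, Theorem 2] proved that every finite ensemble with distinct positive baseline currents is controllable. Their proof combines a Lie rank condition with recurrence of the drift. Other work treats optimal entrainment of heterogeneous ensembles [3], the phase distribution of identical oscillators [4], and numerical optimization of stimuli for Theta neurons whose currents fill an interval [5]. Approximate controllability over a continuum of parameters is known for the Bloch equations [6], [7] and, under a Lie algebraic condition, for driftless ensembles [8]. These results do not decide the controllability of an infinite Theta ensemble, whose drift need not be recurrent. To our knowledge, the theorem of [2] has remained the strongest controllability result stated for this model.

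In this paper, we give necessary and sufficient conditions for every compact set of currents. In Section II, we show that the dividing line is Lebesgue measure zero. In particular, an uncountable ensemble indexed by a null Cantor set of positive currents is approximately controllable by arbitrarily weak inputs. An ensemble indexed by a set of positive measure is not, whatever the amplitude and duration. We transfer the criterion to the SNIPER model with gain $2/\omega$ and to the Sinusoidal model with constant gain. In Section III, we study what can still be reached when controllability fails.

Several ingredients come from elsewhere. The weak stimuli are finite-gap potentials, whose Lax equations and trace formula are classical [9], [10]. The approximation lemma is of Rudin–Carleson type, and a closely related statement for finite Blaschke products appears in [11]. The obstruction uses analytic continuation in the heterogeneity parameter, which also underlies the Ott–Antonsen reduction [12]. The time compression adapts to ensembles the use of impulses and dilations in [13], [14]. We prove what we need from these sources.

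## II. Control of Infinite Neuron Ensembles

### A. Phase Models

Let $K\subset\mathbb R$ be nonempty and compact, with Lebesgue measure $|K|$. The Theta ensemble indexed by $K$ is
$$
\partial_t\theta(t,I)=(1+I)+(1-I)\cos\theta+(1-\cos\theta)\,u(t),\qquad I\in K. \tag{1}
$$
A *control* is a bounded measurable function $u:[0,T]\to\mathbb R$. Phases lie in $\mathbb T=\mathbb R/2\pi\mathbb Z$, with arc distance $d\le\pi$. A *profile* is a continuous map $K\to\mathbb T$. As in [2], neurons with the same current are identified.

**Definition 1.** The ensemble is *uniformly ensemble controllable* by a class of controls if, for all profiles $\theta_0,\theta_d$ and all $\varepsilon>0$, some control in the class steers $\theta(0,\cdot)=\theta_0$ to a profile satisfying
$$
\max_{I\in K}d\big(\theta(T,I),\theta_d(I)\big)<\varepsilon .
$$

Since $\dot\theta=2$ at every multiple of $2\pi$, a real-valued phase cannot cross such a point downward. Controllability, both here and in [2], must therefore be understood modulo $2\pi$. The number of spikes is not prescribed.

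We say that a nonzero vector $x\in\mathbb R^2$ has phase $\theta$ if
$$
v:=\frac{x_1}{x_2}=-\cot\frac\theta2,\qquad\text{equivalently}\qquad e^{i\theta}=\frac{x_1-ix_2}{x_1+ix_2}.
$$
The distance between two phases is twice the angle between the corresponding lines. In these classical coordinates, (1) becomes a Riccati equation on $\mathbb R\cup\{\infty\}$ induced by a linear system:
$$
\dot v=v^2+I+u,\qquad \dot x=A(I+u)x,\qquad A(w)=\begin{bmatrix}0&w\\-1&0\end{bmatrix}. \tag{2}
$$
We write $\Phi_u(t,I)\in SL_2(\mathbb R)$ for its transition matrix.

Suppose that $x(0)$ and $w=I+u$ depend smoothly on a parameter $\xi$. Then $\frac12|x|^2\partial_\xi\theta=x_2\partial_\xi x_1-x_1\partial_\xi x_2$, and differentiation in time gives
$$
\frac{d}{dt}\Big(\tfrac12|x|^2\,\partial_\xi\theta\Big)=x_2^2\,\partial_\xi w. \tag{3}
$$

### B. Synthesis of Weak Stimuli

We shall construct a weak stimulus that entrains every neuron and whose attracting motion passes close to the target. The stimulus is the output of a polynomial differential equation from finite-gap theory [9], [10].

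For $n\ge1$, let $\mathcal L_n$ be the affine space of matrices
$$
L(I)=\begin{bmatrix}Q(I)&R(I)\\-P(I)&-Q(I)\end{bmatrix},
$$
where $P=I^n+p_{n-1}I^{n-1}+\cdots$, $R=I^{n+1}+r_nI^n+\cdots$, and $Q$ are real polynomials with $\deg Q\le n-1$. The determinant $D=PR-Q^2$ is monic of degree $2n+1$. Consider the equations
$$
\dot P=2Q,\qquad \dot Q=R-(I+u)P,\qquad \dot R=-2(I+u)Q,\qquad u=r_n-p_{n-1}. \tag{4}
$$
The choice of the output $u$ makes $\deg\dot Q\le n-1$, so (4) defines a vector field on $\mathcal L_n$.

**Definition 2.** A matrix $L\in\mathcal L_n$ is a *generator* if $D$ has distinct real zeros $e_0<\dots<e_{2n}$ and $P$ has a zero $\mu_j$ in each *gap* $[e_{2j-1},e_{2j}]$, $j=1,\dots,n$. Its *size* is
$$
\rho(L)=|e_0|+\sum_{j=1}^n(e_{2j}-e_{2j-1}).
$$

**Lemma 1.**

(a) *A matrix $L\in\mathcal L_n$ is a generator if and only if there are $s_0<\dots<s_n$ such that $D>0$ at these points, $P(s_{j-1})P(s_j)<0$, and $D$ takes a negative value in each $(s_{j-1},s_j)$. In particular, the generators form an open set, on which $\rho$ is continuous.*

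(b) *The solution $L_t$ of (4) starting at a generator $L$ exists for all time and is bounded. Its output satisfies $|u(t)|\le\rho(L)$, and*
$$
L_t(I)=\Phi_u(t,I)\,L(I)\,\Phi_u(t,I)^{-1},\qquad I\in\mathbb R. \tag{5}
$$

(c) *Every generator is a limit of recurrent generators, that is, generators $L$ with $L_{t_m}\to L$ for some $t_m\to\infty$.*

*Proof.* See Appendix A. $\square$

Where $D(I)<0$, the matrix $L(I)$ has two distinct real eigenlines. We call their phases its *eigenphases*. In the coordinate $v$, they are the roots of
$$
P(I)v^2+2Q(I)v+R(I)=0. \tag{6}
$$
Locally, they depend smoothly on $I$ and on the coefficients of $L$. An eigenphase is *rising* if its local branch has positive derivative in $I$. The next lemma shows that rising eigenphases attract.

**Lemma 2.** *Let $\theta_0,\theta_d$ be profiles and $\varepsilon,\eta>0$. Let $L$ be a generator with $\rho(L)<\eta$ and $D<0$ on $K$. Suppose that its eigenphases form two profiles $\theta^\pm$ such that, for every $I\in K$,*
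$$
\theta^+(I)\text{ is rising},\qquad \theta^-(I)\ne\theta_0(I),\qquad d\big(\theta^+(I),\theta_d(I)\big)<\varepsilon .
$$
*Then some control with $|u|<\eta$ steers $\theta_0$ to within $\varepsilon$ of $\theta_d$, uniformly on $K$.*

*Proof.* Since $K$ is compact, the hypotheses persist under small perturbations of $L$. By Lemma 1, we may assume that $L$ is recurrent. Apply its output $u$ to (1). Below, $c$ and $C$ denote positive constants independent of $t\ge0$ and $I\in K$.

Let $x^\pm(t,I)$ solve (2) from unit vectors of phases $\theta^\pm(I)$, and let $\theta^\pm(t,I)$ be their phases. By (5), they are eigenvectors of $L_t(I)$ with eigenvalues independent of $t$. The same is true of the local branches at nearby currents.

The coefficients of $L_t$ are bounded, and $\det L_t=D\le-c$ on $K$. Hence the eigenphases have bounded $I$-derivatives, and the angle between the eigenlines is bounded below. Since $\det(x^+,x^-)$ is constant in time, we obtain
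$$
|\partial_I\theta^+(t,I)|\le C,\qquad |x^+(t,I)|\,|x^-(t,I)|\le C. \tag{7}
$$

Put $W=\frac12|x^+|^2\partial_I\theta^+$ and $y=x_2^+$. Then $W(0)>0$ by hypothesis, $\dot W=y^2$ by (3), and $W\le C|x^+|^2$ by (7).

We have $x^+=(-\dot y,y)'$ and $|\ddot y|\le C|y|$. The Sobolev inequality
$$
|y(t)|^2+|\dot y(t)|^2\le C\int_t^{t+1}(y^2+\ddot y^2)\,ds
$$
therefore gives, with a uniform $c'>0$,
$$
W(t+1)-W(t)=\int_t^{t+1}y^2\,ds\ge c\,|x^+(t)|^2\ge c'W(t).
$$
In particular, $W(1)\ge c$, and the nondecreasing function $W$ grows exponentially. Thus $|x^+|\to\infty$ and, by (7), $|x^-|\to0$, uniformly on $K$.

Write a unit vector of phase $\theta_0(I)$ as $a\,x^+(0,I)+b\,x^-(0,I)$. By compactness, $\theta^-$ is uniformly separated from both $\theta_0$ and $\theta^+$. Hence $|a|\ge c$ and $|b|\le C$, and so $d(\theta(t,I),\theta^+(t,I))\to0$ uniformly.

Along the recurrence times, $L_{t_m}\to L$, so $\theta^+(t_m,\cdot)\to\theta^+$ uniformly. It remains to take $T=t_m$ with $m$ large. $\square$

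The eigenphases of a small generator are easy to prescribe at finitely many currents. To treat all of $K$, we shall fold $K$ into small neighborhoods of those currents by a rational change of the parameter.

Let $\mathbb H$ be the open upper half-plane. Recall that every real rational function mapping $\mathbb H$ into itself has the form $sI+b+h(I)$, where $s\ge0$, $b\in\mathbb R$, and
$$
h(I)=\sum_{l=1}^m\frac{c_l}{a_l-I},\qquad c_l>0,\quad a_1<\dots<a_m. \tag{8}
$$
Pulling spectral data back by polynomial or rational maps is familiar for Jacobi matrices [15], [16]. The point of the next lemma is that it can be done with almost no increase in amplitude. The length computation in its proof is Boole's classical identity.

**Lemma 3.** *Let $L\in\mathcal L_n$ be a generator, and let $h$ have the form (8) with $m\ge1$ and $a_1>e_0$. Put $\Delta(I)=I+h(I)$ and $\Lambda(I)=\prod_l(I-a_l)$. Then*
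$$
\widehat L(I)=\Lambda(I)^{n+1}L(\Delta(I))
$$
*is a generator, and $\rho(\widehat L)\le\rho(L)+2h(e_0)$.*

*Proof.* The polynomial $N=\Lambda\Delta$ is monic of degree $m+1$. Put $\hat n=n+m(n+1)$. Then $\widehat P$ and $\widehat R$ are monic of degrees $\hat n$ and $\hat n+1$, and $\widehat Q$ is a polynomial of degree at most $\hat n-1$. Thus $\widehat L\in\mathcal L_{\hat n}$. Moreover,
$$
\widehat D=\Lambda\prod_{j=0}^{2n}(N-e_j\Lambda),\qquad \widehat P=\Lambda\prod_{j=1}^n(N-\mu_j\Lambda).
$$

The function $\Delta$ maps each of the $m+1$ components of $\mathbb R\setminus\{a_1,\dots,a_m\}$ increasingly onto $\mathbb R$. For $e\in\mathbb R$, denote its preimages by $e^{(0)}<\dots<e^{(m)}$. The zeros of $\widehat D$ are
$$
e_0^{(0)}<\dots<e_{2n}^{(0)}<a_1<e_0^{(1)}<\dots<e_{2n}^{(1)}<\dots<a_m<e_0^{(m)}<\dots<e_{2n}^{(m)}.
$$
The gaps are therefore of two kinds: $[e_{2j-1}^{(l)},e_{2j}^{(l)}]$ for $0\le l\le m$, and $[a_l,e_0^{(l)}]$ for $1\le l\le m$. They contain the zeros $\mu_j^{(l)}$ and $a_l$ of $\widehat P$, respectively. Hence $\widehat L$ is a generator.

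We have $N-e\Lambda=(I-e)\Lambda+\Lambda h$ and $\deg(\Lambda h)\le m-1$. Summing the roots gives
$$
\sum_{l=0}^m e^{(l)}=e+\sum_{l=1}^m a_l .
$$
Consequently, the gaps of the first kind have the same total length as those of $L$. The gaps of the second kind have total length $e_0-e_0^{(0)}$. Since $h$ is positive and increasing on $(-\infty,a_1)$,
$$
0<e_0-e_0^{(0)}=h(e_0^{(0)})\le h(e_0).
$$
This also gives $|e_0^{(0)}|\le|e_0|+h(e_0)$, and the estimate follows. $\square$

The folding maps come from an explicit formula. Let $O$ be a nonempty finite union of bounded intervals $(\alpha_j,\beta_j)$ with disjoint closures, and define
$$
B_O(I)=\prod_j\frac{I-\beta_j}{I-\alpha_j}=\exp\int_O\frac{ds}{s-I}, \tag{9}
$$
where the second expression holds for $I\notin\overline O$. For $I\in\mathbb H$, the integral has imaginary part in $(0,\pi)$, so $B_O$ maps $\mathbb H$ into itself. Also, $B_O(\infty)=1$, and on the real line $B_O$ is negative exactly on $O$.

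**Lemma 4.** *Suppose that $|K|=0$. Let $g:K\to\mathbb R$ be continuous, let $Z\subset\mathbb R$ be closed and disjoint from $K$, and let $\varepsilon>0$. There is a function $h$ of the form (8), with $m\ge1$ and no poles in $K\cup Z$, such that $|h-g|<\varepsilon$ on $K$ and $|h|<\varepsilon$ on $Z$.*

*Proof.* By cutting at points outside $K$, we can split $K$ into finitely many nonempty compact pieces $K_1,\dots,K_n$ of arbitrarily small diameter. Choose the pieces and nonzero numbers $g_k$ so that $|g-g_k|<\varepsilon/2$ on $K_k$. Fix $\delta>0$ smaller than $\varepsilon/(2n)$ and all the $|g_k|$.

The triples $(\infty,0,1)$ and $(g_k-\delta,g_k+\delta,0)$ have the same cyclic order. Hence a Möbius automorphism $\psi_k$ of $\mathbb H$ takes the first to the second.

Cover $K_k$ by a set $O$ as in (9), each of whose intervals meets $K_k$, and put $h_k=\psi_k\circ B_O$. This real rational function maps $\mathbb H$ into itself and vanishes at infinity, so it has the form (8). Since $B_O<0$ on $K_k$, we have $|h_k-g_k|<\delta$ there.

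Let $r>0$ be a lower bound for the distance from $K_k$ to $Z_k=Z\cup(K\setminus K_k)$. When $|O|<r$, formula (9) gives
$$
|\log B_O|\le\frac{|O|}{r-|O|}\quad\text{on }Z_k .
$$
Because $|K_k|=0$, we can take $|O|$ so small that $|h_k|<\delta$ on $Z_k$. Then $h=\sum_kh_k$ has the required properties. $\square$

### C. Controllability Criteria

#### 1) Theta Neuron Model

Two further facts are needed. The first says that time plays no role when the amplitude is unconstrained. Let $\mathcal G_T$ be the closure of the set of all $\Phi_u(T,\cdot)$ in $C(K,SL_2(\mathbb R))$, with the uniform topology, and write
$$
U(a)=\begin{bmatrix}1&a\\0&1\end{bmatrix}.
$$

**Proposition 1.** *For every compact $K$, the set $\mathcal G_T$ is the same for all $T>0$. It is a semigroup containing every constant matrix in $SL_2(\mathbb R)$ and the functions $I\mapsto U(sI)$, $s\ge0$.*

*Proof.* See Appendix B. $\square$

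The second fact is an obstruction. A *Schur function* is a holomorphic function on $\mathbb H$ of modulus at most one. For $\zeta\in\mathbb H$, define a target profile and a Cauchy probability measure by
$$
e^{i\theta_\zeta(I)}=\frac{I-\bar\zeta}{I-\zeta},\qquad d\nu_\zeta=\frac{\operatorname{Im}\zeta}{\pi|I-\zeta|^2}\,dI. \tag{10}
$$

**Lemma 5.** *Let $\theta_0\equiv0$. For every $T>0$ and every control, $I\mapsto e^{i\theta(T,I)}$ is the boundary function of a Schur function. Moreover, for every $\zeta\in\mathbb H$,*
$$
\max_{I\in K}d\big(\theta(T,I),\theta_\zeta(I)\big)\ge\pi\nu_\zeta(K). \tag{11}
$$

*Proof.* The solution of (2) with $x(0)=(1,0)'$ is entire in $I$ and never zero. It satisfies
$$
\frac{d}{dt}\operatorname{Im}(x_1\bar x_2)=(\operatorname{Im}I)\,|x_2|^2,\qquad |x_1\pm ix_2|^2=|x|^2\pm2\operatorname{Im}(x_1\bar x_2).
$$
Hence $S=(x_1-ix_2)/(x_1+ix_2)$, evaluated at time $T$, is a Schur function. It is continuous up to $\mathbb R$, where it equals $e^{i\theta(T,\cdot)}$.

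We now use the argument of Löwner's lemma. If a Schur function $F$ has unimodular boundary values and $F(\zeta)=0$, the Poisson formula gives
$$
\int F^k\,d\nu_\zeta=F(\zeta)^k=0,\qquad k\ge1. \tag{12}
$$
Thus $F$ carries $\nu_\zeta$ to the uniform distribution on the unit circle.

Apply this to $F=S\cdot(I-\zeta)/(I-\bar\zeta)$, whose boundary function is $e^{i(\theta(T,\cdot)-\theta_\zeta)}$. For $0\le r\le\pi$, the set of currents at which the error is at most $r$ has $\nu_\zeta$-measure $r/\pi$. It contains $K$ when $r$ is the left side of (11). $\square$

We can now prove the main result.

**Theorem 1.** *Let $K\subset\mathbb R$ be nonempty and compact.*

(a) *Let $u_-<u_+$. The ensemble (1) is uniformly ensemble controllable by controls with values in $[u_-,u_+]$ and free final time if and only if*
$$
|K|=0\qquad\text{and}\qquad\min K+u_+>0 .
$$

(b) *Let $T>0$. The ensemble (1) is uniformly ensemble controllable by controls on $[0,T]$, with no amplitude constraint, if and only if $|K|=0$.*

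*Whenever the conditions in (a) or (b) hold, the control can also be chosen so that $\theta(T,I)=\theta_d(I)$ exactly on any prescribed finite subset of $K$.*

*Proof.* **Necessity.** If $|K|>0$, then $\nu_\zeta(K)>0$, and (11) rules out controllability in both cases. Suppose next that $I+u_+\le0$ for some $I\in K$, and that $u\le u_+$. This neuron has $\dot\theta=2$ at $\theta=0$ and $\dot\theta=2(I+u)\le0$ at $\theta=\pi$. The arc $[0,\pi]$ is then forward invariant, so the phase $3\pi/2$ cannot be approached from $0$.

**Sufficiency in (a).** Choose $\bar u\in(u_-,u_+)$ with $\min K+\bar u>0$, and $\eta>0$ with $[\bar u-\eta,\bar u+\eta]\subset[u_-,u_+]$. The dynamics depend only on $I+u$. After replacing $I$ by $I+\bar u$ and $u$ by $u-\bar u$, we may assume that $K\subset(0,\infty)$ and seek a control with $|u|<\eta$. Fix $\theta_0$, $\theta_d$, and $\varepsilon$.

*Step 1: Choice of finitely many phases.* Split $K$ into nonempty compact pieces $K_1,\dots,K_n$, ordered from left to right. If the pieces are small enough, there are phases $\vartheta_k^+\ne\vartheta_k^-$, both different from $0$, such that
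$$
\max_{I\in K_k}d\big(\vartheta_k^+,\theta_d(I)\big)<\varepsilon,\qquad \vartheta_k^-\notin\theta_0(K_k). \tag{13}
$$
Put $v_k^\pm=-\cot(\vartheta_k^\pm/2)$, choose $I_k\in K_k$, and let $\Pi(I)=\prod_k(I-I_k)$.

*Step 2: A small generator with these eigenphases.* By Lagrange interpolation, there are polynomials $P_1,Q_1,R_1$ of degree at most $n-1$ such that, for all $k$ and $v$,
$$
P_1(I_k)v^2+2Q_1(I_k)v+R_1(I_k)=-\Pi'(I_k)\,\frac{(v-v_k^+)(v-v_k^-)}{v_k^+-v_k^-}.
$$
For $\delta>0$, define $L\in\mathcal L_n$ by
$$
P=\Pi+\delta P_1,\qquad Q=\delta Q_1,\qquad R=I\,\Pi+\delta R_1 .
$$
Then $D(I_k)=-\delta^2\Pi'(I_k)^2/4<0$, and the eigenphases of $L(I_k)$ are $\vartheta_k^\pm$.

Fix points $0<s_0<I_1<s_1<\dots<I_n<s_n$. As $\delta\to0$, we have $P\to\Pi$ and $D\to I\,\Pi^2$. Lemma 1(a) shows that $L$ is a generator for small $\delta$. By continuity of roots, $e_0\to0$ and $e_{2k-1},e_{2k}\to I_k$, so $\rho(L)\to0$.

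At $(I_k,v_k^+)$, the left side of (6) has $v$-derivative $-\delta\Pi'(I_k)$ and $I$-derivative $\Pi'(I_k)\big((v_k^+)^2+I_k\big)+O(\delta)$. The root through this point therefore satisfies
$$
\frac{dv}{dI}=\frac{(v_k^+)^2+I_k}{\delta}+O(1).
$$
Since $I_k>0$ and the phase increases with $v$, the eigenphase $\vartheta_k^+$ is rising for small $\delta$. Fix $\delta$ so that these properties hold, $\rho(L)<\eta/2$, and $e_0<\min K$.

*Step 3: Folding the ensemble.* Choose open intervals $J_k\ni I_k$ on which $D<0$, the branch $\vartheta_k^+(\cdot)$ is rising, and all values of the branches $\vartheta_k^\pm(\cdot)$ satisfy (13).

Apply Lemma 4 with $g(I)=I_k-I$ on $K_k$ and $Z=(-\infty,e_0]$. With a small enough tolerance, we obtain $h$ such that, for $\Delta=I+h$,
$$
a_1>e_0,\qquad h(e_0)<\eta/4,\qquad \Delta(K_k)\subset J_k\quad(k=1,\dots,n).
$$
Lemma 3 yields a generator $\widehat L$ with $\rho(\widehat L)<\eta$.

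Near each point of $K_k$, the matrix $\widehat L(I)$ is a nonzero scalar multiple of $L(\Delta(I))$. It therefore has negative determinant and eigenphases $\theta^\pm(I)=\vartheta_k^\pm(\Delta(I))$. Since $\Delta'>0$, the eigenphase $\theta^+$ is rising. By (13), the remaining hypotheses of Lemma 2 hold, and that lemma gives the required control.

**Sufficiency in (b).** Apply (a) with any interval satisfying $u_+>-\min K$. We obtain a control, of some duration $T'$, with error less than $\varepsilon$. By Proposition 1, its transition matrix lies in $\mathcal G_{T'}=\mathcal G_T$. A control on $[0,T]$ that approximates this matrix closely enough also has error less than $\varepsilon$.

**Exactness on a finite subset.** Let $I_1,\dots,I_n$ now be the distinct prescribed currents. Choose a constant $\bar u>-\min K$, lying in $(u_-,u_+)$ in case (a). Put $\tau=1$ in case (a) and $\tau=T/2$ in case (b).

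Let $\theta_1$ be the profile that the control $\bar u$ carries to $\theta_d$ in time $\tau$. Let $x^j$ be a corresponding solution of (2) at $I_j$, and put $y_j=x_2^j$. The functions $y_j^2$ are nonzero multiples of $1-\cos(2\sqrt{I_j+\bar u}\,t+\chi_j)$, for some constants $\chi_j$. Their frequencies are positive and distinct, so they are linearly independent on $[0,\tau]$.

For the controls $u=\bar u+\sum_k\xi_ky_k^2$, identity (3) gives
$$
\frac{\partial\theta(\tau,I_j)}{\partial\xi_k}\bigg|_{\xi=0}=\frac{2}{|x^j(\tau)|^2}\int_0^\tau y_j^2y_k^2\,dt .
$$
This is a positive diagonal matrix times a nonsingular Gram matrix. By the implicit function theorem, every profile $\tilde\theta_1$ close enough to $\theta_1$ can be steered exactly to $\theta_d$ at $I_1,\dots,I_n$, with $\xi\to0$ as $\tilde\theta_1\to\theta_1$.

For $\tilde\theta_1$ close enough, this control respects the amplitude constraint in (a), and by continuous dependence its error on all of $K$ is less than $\varepsilon$. We reach such a $\tilde\theta_1$ by the parts already proved, using time $T/2$ in case (b), and concatenate the two controls. $\square$

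**Remark 1.** For finite $K$, Theorem 1 gives exact controllability on the torus, and thus contains [2, Theorem 2] with phases read modulo $2\pi$. Even in this case, it adds excitable neurons, the exact amplitude threshold, and steering in any prescribed time.

#### 2) SNIPER PRC

Let $\Omega\subset(0,\infty)$ be nonempty and compact. With the gain used in [2], the ensemble with the SNIPER phase response curve (PRC) is
$$
\dot\phi=\omega+\frac2\omega(1-\cos\phi)\,u,\qquad\omega\in\Omega .
$$
As observed there, it is equivalent to a Theta ensemble: the variable $v=-\frac\omega2\cot(\phi/2)$ satisfies (2) with $I=\omega^2/4$. This change of variables is a homeomorphism of the spaces of profiles, and $\{\omega^2/4:\omega\in\Omega\}$ is null exactly when $\Omega$ is.

Hence, for every $M>0$, the SNIPER ensemble is uniformly ensemble controllable with $|u|\le M$ and free final time if and only if $|\Omega|=0$. The same criterion holds for unconstrained controls in any prescribed time.

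**Remark 2.** Recurrence of the drift does not explain this result. Let $\Omega$ be the middle-thirds Cantor set in $[1,2]$, so that $\Omega-\Omega=[-1,1]$. For every $t\ge\pi$, two of its frequencies satisfy $(\omega-\omega')t=\pi$. After time $\pi$, the free motion therefore always stays at uniform distance at least $\pi/2$ from its initial profile. The ensemble is nevertheless uniformly ensemble controllable with arbitrarily small amplitude.

#### 3) Sinusoidal PRC

Consider, with a gain $z\ne0$ common to all neurons,
$$
\dot\phi=\omega+z\,u\sin\phi,\qquad\omega\in\Omega. \tag{14}
$$

**Proposition 2.** *For every $M>0$, the ensemble (14) is uniformly ensemble controllable with $|u|\le M$ and free final time if and only if $|\Omega|=0$.*

*Proof.* Equation (14) governs the phase of the system
$$
2\dot x_1=\omega x_2-zux_1,\qquad 2\dot x_2=-\omega x_1+zux_2 .
$$
For complex $\omega$, we have $\frac d{dt}\operatorname{Im}(x_1\bar x_2)=\frac12(\operatorname{Im}\omega)|x|^2$. The proof of Lemma 5 thus applies with $\omega$ in place of $I$, and gives necessity.

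Now let $|\Omega|=0$ and $\varepsilon>0$. Choose $\eta>0$ with $2\eta\le M|z|$ and $4\eta/\min\Omega<\varepsilon/2$. By Theorem 1(a), a control $\hat u$ with values in $[-\eta^2,0]$ steers the SNIPER ensemble from the given profile to within $\varepsilon/2$ of the target. Let $v$ be the corresponding solution of (2).

The solution of $\dot w=-\hat u-w^2$, $w(0)=0$, stays in $[0,\eta]$. The variable $\tilde v=v+w$ satisfies
$$
\dot{\tilde v}=\tilde v^2+\omega^2/4-2w\tilde v .
$$
This is (14) in the coordinate $\tilde v=-\frac\omega2\cot(\phi/2)$, with the admissible control $u=2w/z$. Since $|d\phi/d\tilde v|\le4/\omega$, the final shift by $w(T)$ changes each phase by less than $\varepsilon/2$. $\square$

This argument does not cover the frequency-dependent Sinusoidal gain $z=2/\omega$, for which [2] treats finite ensembles.

## III. Optimal Steering of Neuron Populations

When $|K|>0$, it remains to ask which targets can be approached, and how closely. In this section, $T>0$ is arbitrary and the amplitude is unconstrained.

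A *finite Blaschke product* is a rational function with no poles in $\mathbb H$ and modulus one on $\mathbb R$. Unimodular constants are included.

**Lemma 6.** *Let $\theta_0\equiv0$. Every finite Blaschke product $S$ can be approximated, uniformly on any compact $K\subset\mathbb R$, by terminal states $e^{i\theta(T,\cdot)}$ of (1).*

*Proof.* In the coordinate $v$, the initial profile is $\infty$ and the target is $v=i(1+S)/(1-S)$. The target is either a constant in $\mathbb R\cup\{\infty\}$ or a real rational function mapping $\mathbb H$ into itself. We show by induction on its degree that $v=G\cdot\infty$ for some $G\in\mathcal G_T$, where matrices act by Möbius transformations.

For degree zero, a constant matrix suffices. Otherwise, choose $C\in SL_2(\mathbb R)$ such that $C\cdot v$ has a pole at infinity. By the representation preceding (8), $C\cdot v=sI+v_1$, where $s>0$ and $v_1$ is a target of the same kind and of smaller degree. Thus $v=C^{-1}U(sI)\cdot v_1$, and Proposition 1 completes the induction. $\square$

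### A. Minimum Terminal Error

The lower bound (11) is sharp for every set of currents.

**Theorem 2.** *Let $K\subset\mathbb R$ be nonempty and compact, let $\theta_0\equiv0$, and let $\theta_\zeta$ be the target (10). For every $T>0$, the infimum over unconstrained controls is*
$$
\inf_u\ \max_{I\in K}d\big(\theta(T,I),\theta_\zeta(I)\big)=\int_K\frac{\operatorname{Im}\zeta}{|I-\zeta|^2}\,dI .
$$

*Proof.* The right side is $\pi\nu_\zeta(K)$, so Lemma 5 gives one inequality. For the other, cover $K$ by a set $O$ as in (9), and put
$$
F=e^{i\chi}\,\frac{B_O-B_O(\zeta)}{B_O-\overline{B_O(\zeta)}},\qquad\chi\in\mathbb R .
$$
This is a finite Blaschke product vanishing at $\zeta$. Since $B_O$ is negative exactly on $O$, there is an open arc $\Gamma$ of the unit circle with $\{I\in\mathbb R:F(I)\in\Gamma\}=O$. By (12), the length of $\Gamma$ is $2\pi\nu_\zeta(O)$. Choose $\chi$ so that $\Gamma$ is centered at $1$.

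The function $S=F\cdot(I-\bar\zeta)/(I-\zeta)$ is again a finite Blaschke product. On $K$, its phase differs from $\theta_\zeta$ by at most $\pi\nu_\zeta(O)$. By Lemma 6, the infimum is at most $\pi\nu_\zeta(O)$. Finally, $\nu_\zeta(O)$ can be made arbitrarily close to $\nu_\zeta(K)$. $\square$

### B. Populations with Distributed Currents

Let the currents be distributed by a Borel probability measure $\nu$ on $\mathbb R$, with Lebesgue decomposition $\nu=\nu_{\rm ac}+\nu_{\rm s}$. Profiles are now Borel maps $\mathbb R\to\mathbb T$. We call $\theta_d$ *reachable in mean* from $\theta_0$ if
$$
\inf_u\int d\big(\theta(T,I),\theta_d(I)\big)\,d\nu(I)=0 .
$$
Replacing $d$ by $|e^{i\theta}-e^{i\theta_d}|$, or by the cost $1-\cos(\theta-\theta_d)$ used in [5], gives the same notion.

We use three classical facts [17, Chapters I and II].

1. A Schur function has boundary values almost everywhere, and is determined by them on any set of positive Lebesgue measure.
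2. These boundary functions form a weak-$*$ sequentially compact subset of $L^\infty(\mathbb R)$.
3. Every Schur function is a locally uniform limit of finite Blaschke products (Carathéodory's theorem), and the boundary functions then converge weak-$*$.

**Theorem 3.** *Fix $T>0$ and allow unconstrained controls in (1).*

(a) *A profile $\theta_d$ is reachable in mean from $\theta_0\equiv0$ if and only if $e^{i\theta_d}$ agrees $\nu_{\rm ac}$-almost everywhere with the boundary function of a Schur function.*

(b) *Every profile is reachable in mean from every other one if and only if $\nu$ is singular with respect to Lebesgue measure.*

*Proof.* (a) Write $g=e^{i\theta_d}$. Suppose that terminal states $S_m$ converge to $g$ in $L^1(\nu)$. By Lemma 5 and fact 2, a subsequence converges weak-$*$ to a Schur boundary function $S$. Testing against bounded multiples of the density of $\nu_{\rm ac}$ shows that $S=g$ almost everywhere for $\nu_{\rm ac}$.

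Conversely, suppose that such an $S$ exists, and take finite Blaschke products $S_m\to S$ as in fact 3. Since $|S_m|=|g|=1$,
$$
\int|S_m-g|^2\,d\nu_{\rm ac}=2\int\big(1-\operatorname{Re}(S_m\bar g)\big)\,d\nu_{\rm ac}\longrightarrow0 .
$$
Given $\varepsilon>0$, fix $m$ with $\int|S_m-g|\,d\nu_{\rm ac}<\varepsilon$.

We next correct $S_m$ on the singular part. By Lusin's theorem, there is a nonempty compact null set $K_0$ on which $g$ is continuous, with $\nu_{\rm s}(\mathbb R\setminus K_0)<\varepsilon$. Choose a closed set $Z$, disjoint from $K_0$, with $\nu_{\rm ac}(\mathbb R\setminus Z)<\varepsilon$.

On $K_0$, the function $g/S_m$ is a uniform limit of locally constant unimodular functions that omit $-1$. Each of these has the form $(i-f)/(i+f)$, with $f$ real and continuous. Lemma 4 therefore gives a finite Blaschke product $\tilde S=(i-h)/(i+h)$ such that
$$
|\tilde S-g/S_m|<\varepsilon\ \text{ on }K_0,\qquad|\tilde S-1|<\varepsilon\ \text{ on }Z .
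$$
The integral of $|S_m\tilde S-g|$ is at most $4\varepsilon$ for $\nu_{\rm ac}$ and at most $3\varepsilon$ for $\nu_{\rm s}$. Apply Lemma 6 to $S_m\tilde S$, with tolerance $\varepsilon$, on a compact interval of $\nu$-measure greater than $1-\varepsilon$. The resulting terminal state is within $10\varepsilon$ of $g$ in $L^1(\nu)$.

(b) Let $\nu$ be singular. Lusin's theorem gives a compact null set of $\nu$-measure greater than $1-\varepsilon$ on which both profiles are continuous. Theorem 1(b), applied to this set, makes the mean error at most $(1+\pi)\varepsilon$.

Now let $\nu_{\rm ac}\ne0$. If $\theta_\zeta$ were reachable in mean from $0$, part (a) would give a Schur function $S$ with $S\cdot(I-\zeta)/(I-\bar\zeta)=1$ on a set of positive Lebesgue measure. By fact 1, this identity would hold throughout $\mathbb H$. It fails at $I=\zeta$. $\square$

## IV. Conclusion

We have characterized uniform ensemble controllability of uncoupled Theta neurons over every compact set of baseline currents. The set must have Lebesgue measure zero. Under an amplitude constraint, the largest admissible input must also make the slowest neuron fire repeatedly. These conditions are sufficient, and they permit exact steering of any finite subensemble.

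For currents with a density, such as a uniform, Gaussian, or Lorentzian one, analyticity in the current limits the attainable patterns. Theorem 3 describes this limit exactly for unconstrained inputs and a synchronized initial state. The proofs do not estimate the time needed by weak stimuli or the amplitude needed by fast ones. Such estimates, and criteria for general PRCs and for coupled neurons, are natural subjects for further study.

## Appendix A: Properties of Generators

*Proof of Lemma 1.* (a) If $L$ is a generator, take $s_j\in(e_{2j},e_{2j+1})$, where $e_{2n+1}=\infty$. The $\mu_j$ are all the zeros of $P$, so the stated conditions hold.

Conversely, these conditions give one zero of $D$ in $(-\infty,s_0)$ and two in each $(s_{j-1},s_j)$. This accounts for all $2n+1$ zeros. The polynomial $P$ vanishes at some $\mu_j\in(s_{j-1},s_j)$. Since $D(\mu_j)=-Q(\mu_j)^2\le0$, this zero lies in the $j$th gap.

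The conditions are open, and $\rho$ is continuous by continuity of roots.

(b) Equations (4) are the entries of $\dot L=A(I+u)L-LA(I+u)$. This proves (5) on the interval of existence and shows that $D$ is conserved. Because $D(s_j)>0$, the values $P(s_j)$ cannot vanish, so they keep their signs. By (a), the solution remains a generator.

Let $r$ be one third of the smallest spacing between the $e_j$. Let $\mathcal O$ be the set of generators whose ordered zeros of $D$ differ from the $e_j$ by less than $r$. This set is open and invariant.

It is also bounded. On $\mathcal O$, the $\mu_j$ are bounded and uniformly separated, so $P$ is bounded. The relations $Q(\mu_j)^2=-D(\mu_j)$ bound $Q$ by Lagrange interpolation. Finally, $R$ is the quotient of $D+Q^2$ by the monic polynomial $P$, and so it is bounded too. Hence solutions starting in $\mathcal O$ are bounded and exist for all time.

Comparing coefficients gives $r_n+p_{n-1}=-\sum_je_j$ and $p_{n-1}=-\sum_j\mu_j$. We obtain the trace formula
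$$
u=-e_0+\sum_{j=1}^n(2\mu_j-e_{2j-1}-e_{2j}).
$$
Since $\mu_j\in[e_{2j-1},e_{2j}]$, it follows that $|u|\le\rho(L)$.

(c) In (4), $\dot P$ does not depend on $P$, and $\dot Q$ does not depend on $Q$. The polynomial $\dot R$ depends on $R$ only through $r_n$, whereas $\dot r_n$ depends only on $Q$. The vector field is therefore divergence free in the coefficients. Its flow preserves Lebesgue measure on the bounded open invariant set $\mathcal O$. By the Poincaré recurrence theorem, almost every point of $\mathcal O$ is recurrent. $\square$

## Appendix B: Steering in Prescribed Time

For a single harmonic oscillator, small-time controllability on $SL_2(\mathbb R)$ is studied in [14]. Here all limits must be uniform in $I\in K$.

*Proof of Proposition 1.* Concatenation of controls gives $\mathcal G_s\mathcal G_t\subset\mathcal G_{s+t}$. Hence
$$
\mathcal S=\bigcap_{\tau>0}\ \overline{\bigcup_{0<t<\tau}\mathcal G_t}
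$$
is a closed semigroup. We show that it contains the stated elements and equals every $\mathcal G_T$. Put
$$
V(b)=\begin{bmatrix}1&0\\-b&1\end{bmatrix},\qquad H_\kappa=\begin{bmatrix}\kappa&0\\0&1/\kappa\end{bmatrix}.
$$

*1) Constant matrices.* The control $u=a/\tau$ on $[0,\tau]$ has transition matrix tending to $U(a)$ as $\tau\to0$. Thus $U(a)\in\mathcal S$ for all $a\in\mathbb R$.

Fix $s>0$. For large $N$, define $\tau$ by $\sinh(N\tau)=sN$, so that $\tau\to0$ as $N\to\infty$. With $k=\sqrt{N^2-I}$, the control $u=-N^2$ on $[0,\tau]$ has transition matrix
$$
\begin{bmatrix}\cosh k\tau&-k\sinh k\tau\\-k^{-1}\sinh k\tau&\cosh k\tau\end{bmatrix}=U(a(k))\,V(b(k))\,U(a(k)),
$$
where $a(k)=-k\tanh(k\tau/2)$ and $b(k)=k^{-1}\sinh k\tau$.

We have $|a'|\le2$, $0\le(\log b)'\le\tau$, and $k-N=O(1/N)$ uniformly on $K$. Therefore $a(k)-a(N)\to0$ and $b(k)\to s$ uniformly. Multiply the transition matrix on both sides by $U(-a(N))$, which for each fixed $N$ can be approximated in arbitrarily short time. Letting $N\to\infty$ gives $V(s)\in\mathcal S$.

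In particular, $\mathcal S$ contains
$$
J=U(1)V(1)U(1)=\begin{bmatrix}0&1\\-1&0\end{bmatrix}
$$
and its inverse $J^3$. Together with the $U(a)$, these matrices generate $SL_2(\mathbb R)$.

*2) Shears proportional to the current.* Fix $\tau>0$, and apply $u=N^2$ on $[0,\tau]$, where $N\tau\in2\pi\mathbb Z$ and $N\to\infty$. With $k=\sqrt{N^2+I}=N+I/(2N)+O(N^{-3})$, we find
$$
\begin{bmatrix}\cos k\tau&k\sin k\tau\\-k^{-1}\sin k\tau&\cos k\tau\end{bmatrix}\longrightarrow U(\tau I/2),\qquad\text{so}\qquad U(\tau I/2)\in\mathcal G_\tau . \tag{15}
$$
For $s>0$ and $\kappa^2=2s/\tau$, we have $H_\kappa U(\tau I/2)H_\kappa^{-1}=U(sI)$. Since $H_\kappa^{\pm1}\in\mathcal S$ and $\tau$ is arbitrary, $U(sI)\in\mathcal S$.

*3) The inclusion $\mathcal G_T\subset\mathcal S$.* For a constant control $c$ and $t>0$, the Lie product formula gives, uniformly on $K$,
$$
e^{tA(I+c)}=\lim_{m\to\infty}\big[U(tI/m)\,U(tc/m)\,V(t/m)\big]^m\in\mathcal S .
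$$
Hence the transition matrices of piecewise constant controls lie in $\mathcal S$. Such controls are dense in $L^1(0,T)$. By Gronwall's inequality, convergence of controls in $L^1$ implies uniform convergence of their transition matrices on $K$. This proves the inclusion.

*4) The inclusion $\mathcal S\subset\mathcal G_T$.* Let $G\in\mathcal S$ and $\kappa>0$. Choose $X_m\in\mathcal G_{s_m}$ and $Y_m\in\mathcal G_{t_m}$ with $s_m,t_m\to0$, $X_m\to GH_\kappa$, and $Y_m\to H_\kappa^{-1}$. By (15), for large $m$,
$$
X_m\,U\big((T-s_m-t_m)I/2\big)\,Y_m\in\mathcal G_T .
$$
Letting $m\to\infty$ gives $G\,U(\kappa^2TI/2)\in\mathcal G_T$. Letting $\kappa\to0$ then gives $G\in\mathcal G_T$. $\square$

## References

[1] G. B. Ermentrout and N. Kopell, "Parabolic bursting in an excitable system coupled with a slow oscillation," *SIAM J. Appl. Math.*, vol. 46, no. 2, pp. 233–253, 1986.

[2] J.-S. Li, I. Dasanayake, and J. Ruths, "Control and synchronization of neuron ensembles," *IEEE Trans. Autom. Control*, vol. 58, no. 8, pp. 1919–1930, 2013. Theorem numbers refer to arXiv:1111.6306.

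[3] A. Zlotnik and J.-S. Li, "Optimal entrainment of neural oscillator ensembles," arXiv:1202.5080, 2012.

[4] B. Monga and J. Moehlis, "Phase distribution control of a population of oscillators," *Physica D*, vol. 398, pp. 115–129, 2019.

[5] R. Chertovskih, N. Pogodaev, M. Staritsyn, J. Da Silva Sewane, and A. P. Aguiar, "Optimization of external stimuli for populations of theta neurons via mean-field feedback control," arXiv:2301.11952, 2023.

[6] J.-S. Li and N. Khaneja, "Ensemble control of Bloch equations," *IEEE Trans. Autom. Control*, vol. 54, no. 3, pp. 528–536, 2009.

[7] K. Beauchard, J.-M. Coron, and P. Rouchon, "Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations," *Commun. Math. Phys.*, vol. 296, pp. 525–557, 2010.

[8] A. Agrachev, Y. Baryshnikov, and A. Sarychev, "Ensemble controllability by Lie algebraic methods," *ESAIM Control Optim. Calc. Var.*, vol. 22, no. 4, pp. 921–938, 2016.

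[9] D. Mumford, *Tata Lectures on Theta II*. Boston: Birkhäuser, 1984.

[10] F. Gesztesy and H. Holden, *Soliton Equations and Their Algebro-Geometric Solutions*, vol. I. Cambridge: Cambridge University Press, 2003.

[11] K. Maronikolakis, "Simultaneous approximation by finite Blaschke products and bounded universal functions," arXiv:2511.06543, 2025.

[12] E. Ott and T. M. Antonsen, "Low dimensional behavior of large systems of globally coupled oscillators," *Chaos*, vol. 18, p. 037113, 2008.

[13] K. Beauchard and E. Pozzoli, "Examples of small-time controllable Schrödinger equations," arXiv:2407.05698, 2024.

[14] A. Agrachev, B. Kazandjian, and E. Pozzoli, "Good Lie brackets for classical and quantum harmonic oscillators," arXiv:2503.11307, 2025.

[15] J. S. Geronimo and W. Van Assche, "Orthogonal polynomials on several intervals via a polynomial mapping," *Trans. Amer. Math. Soc.*, vol. 308, pp. 559–581, 1988.

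[16] P. Yuditskii, "Killip–Simon problem and Jacobi flow on GMP matrices," *Adv. Math.*, vol. 323, pp. 811–865, 2018.

[17] J. B. Garnett, *Bounded Analytic Functions*, rev. 1st ed. New York: Springer, 2007.
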